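# A Short Proof of the Excess Risk Bound for Multitask Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess risk bound of Maurer, Pontil and Romera-Paredes for multitask representation learning rests on a chain rule for Gaussian averages, which was derived from Talagrand's majorizing measure theorem. We prove the chain rule directly, in about a page. The maximizer is approximated by the points nearest to noisy copies of it, and a translation of the noise turns these points into a random walk independent of the process being maximized. The risk bound follows under its original hypotheses, now with explicit constants.

## 1. Introduction

Related learning tasks can share a feature map, with each task keeping its own predictor on top of the shared features. In multitask learning (MTL) the result is evaluated on the training tasks. In learning-to-learn (LTL) the feature map is reused on new tasks. Maurer, Pontil and Romera-Paredes (2016), henceforth MPR, bounded the excess risk in both settings. Their bounds separate the cost of the feature map from that of the predictors, and contain neither the input dimension nor logarithms of the sample size.

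The LTL bound needs only classical inequalities. The MTL bound is much deeper, because the feature map and the predictors must be controlled at the same time. This paper gives an elementary proof of it.

### 1.1 Previous Work

Baxter (2000) studied both settings with covering numbers. MPR removed the resulting logarithms from the MTL bound by using the chain rule of Maurer (2014). That rule is proved by generic chaining and the majorizing measure theorem (Talagrand, 1987), and Maurer asked for a proof that avoids majorizing measures and has smaller constants. The variant of Tripuraneni, Jordan and Jin (2020) avoids them but loses a logarithmic factor. The recent proof of the linear case by Bednorz, Martynek and Meller (2026, Appendix A) still uses Talagrand's theorem.

That theorem and its consequence, the sub-Gaussian comparison theorem, have lately received new proofs (Liu, 2025; van Handel, 2025; Zadik, 2026; Khribch and Chérief-Abdellatif, 2026). The last two papers argue through estimation in Gaussian noise and are the closest to ours. Section 2.3 says what we take from them.

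### 1.2 Our Contributions

We prove the chain rule in full generality from Gaussian concentration, the translation formula for the Gaussian density, and Jensen's inequality. The new step is to compare a chain of noisy approximations to the maximizer with a projected random walk. This replaces the partitions and majorizing measures of the classical argument, as well as the posterior laws and mutual information of the recent ones. The proof also gives numerical values for the constants that Maurer and MPR left unspecified.

### 1.3 Organization

Section 2 states the risk bounds and compares our proof with earlier ones. Section 3 contains the proofs, with the new argument in Section 3.2. Section 4 concludes.

## 2. Multitask Representation Learning

Norms are Euclidean, and $\gamma$ is a standard normal vector of the appropriate dimension. The Gaussian average of $S\subseteq\mathbb R^N$ is $G(S)=\mathbb E\sup_{y\in S}\langle\gamma,y\rangle$. If $S$ depends on data, this expectation is over $\gamma$ only.

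The setting is that of MPR. The loss $\ell:\mathbb R\times\mathbb R\to[0,1]$ is $1$-Lipschitz in its first argument. We are given a class $\mathcal H$ of maps $\mathcal X\to\mathbb R^K$ and a class $\mathcal F$ of $L$-Lipschitz functions $\mathbb R^K\to\mathbb R$, where $L>0$. A task is a probability measure on $\mathcal X\times\mathbb R$. From tasks $\mu_1,\dots,\mu_T$ we draw independent samples $\mathbf Z_t=((X_{ti},Y_{ti}))_{i\le n}\sim\mu_t^n$. Let $(\hat h,\hat f_1,\dots,\hat f_T)$ minimize
$$\frac1{nT}\sum_{t,i}\ell\big(f_t(h(X_{ti})),Y_{ti}\big)\quad\text{over }\mathcal H\times\mathcal F^T.$$
Write
$$h(\mathbf X_t)=(h(X_{ti}))_i\in\mathbb R^{Kn},\qquad h(\bar{\mathbf X})=(h(X_{ti}))_{t,i}\in\mathbb R^{KTn},\qquad \mathcal H(\bar{\mathbf X})=\{h(\bar{\mathbf X}):h\in\mathcal H\}.$$
As in MPR, minima are taken to be attained and suprema to be measurable. Throughout, $0<\delta<1$.

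### 2.1 The Bound for Multitask Learning (MTL)

The task-averaged risk is
$$\mathcal E_{\rm avg}(h,f_1,\dots,f_T)=\frac1T\sum_t\mathbb E_{(X,Y)\sim\mu_t}\ell\big(f_t(h(X)),Y\big),$$
and $\mathcal E^*_{\rm avg}$ is its minimum over $\mathcal H\times\mathcal F^T$. Put
$$Q=\sup_{y\ne y'\in(\mathbb R^K)^n}\frac1{\|y-y'\|}\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\gamma_i\big(f(y_i)-f(y_i')\big).$$

**Theorem 1.** *Suppose that $0\in\mathcal H$ and that $f(0)=0$ for all $f\in\mathcal F$. With probability at least $1-\delta$,*
$$\mathcal E_{\rm avg}(\hat h,\hat f_1,\dots,\hat f_T)-\mathcal E^*_{\rm avg}\le\frac{c_1L\,G(\mathcal H(\bar{\mathbf X}))}{nT}+\frac{c_2Q\sup_{h\in\mathcal H}\|h(\bar{\mathbf X})\|}{n\sqrt T}+\sqrt{\frac{8\ln(1/\delta)}{nT}},$$
*where $c_1=28\sqrt{2\pi}<71$ and $c_2=5\sqrt{2\pi}<13$.*

Remarks:

1. This implies Theorem 1 of MPR, which has unspecified universal constants and $\ln(4/\delta)$ in the last term.
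2. Their bound for subspace learning (their Theorem 4) is obtained by substitution, so it inherits these constants.

### 2.2 The Bound for Learning-to-learn (LTL)

Now let the tasks be drawn independently from a law $\eta$. The samples $\mathbf Z_t$ are then i.i.d. with law $\rho_\eta=\mathbb E_{\mu\sim\eta}\mu^n$, and a single example has law $\mu_\eta=\mathbb E_{\mu\sim\eta}\mu$. Let $\hat f_{h,\mathbf Z}\in\mathcal F$ minimize the empirical risk of $f\circ h$ on an $n$-sample $\mathbf Z$. Define
$$\mathcal E_\eta(h)=\mathbb E_{\mu\sim\eta}\mathbb E_{\mathbf Z\sim\mu^n}\mathbb E_{(X,Y)\sim\mu}\ell\big(\hat f_{h,\mathbf Z}(h(X)),Y\big),$$
$$\mathcal E_\eta^*=\min_{h\in\mathcal H}\mathbb E_{\mu\sim\eta}\min_{f\in\mathcal F}\mathbb E_{(X,Y)\sim\mu}\ell\big(f(h(X)),Y\big),$$
$$Q'=\sup_{0\ne y\in(\mathbb R^K)^n}\frac1{\|y\|}\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\gamma_if(y_i).$$

**Theorem 2.** *Each of the following holds with probability at least $1-\delta$:*
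$$\text{(i)}\quad\mathcal E_\eta(\hat h)-\mathcal E_\eta^*\le\frac{\sqrt{2\pi}L\,G(\mathcal H(\bar{\mathbf X}))}{T\sqrt n}+\sqrt{2\pi}\,Q'\sup_{h\in\mathcal H}\sqrt{\frac{\mathbb E_{\mu_\eta}\|h(X)\|^2}{n}}+\sqrt{\frac{8\ln(1/\delta)}T},$$
$$\text{(ii)}\quad\mathcal E_\eta(\hat h)-\mathcal E_\eta^*\le\frac{\sqrt{2\pi}L\,G(\mathcal H(\bar{\mathbf X}))}{T\sqrt n}+\frac{\sqrt{2\pi}\,Q'}{nT}\sum_t\sup_{h\in\mathcal H}\|h(\mathbf X_t)\|+4\sqrt{\frac{\ln(2/\delta)}T}.$$

This is Theorem 2 of MPR with slightly smaller confidence terms. It does not depend on the chain rule. We include a condensed form of their argument so that both of their principal results are proved here.

### 2.3 Comparison to Previous Proofs

The shortest route to the chain rule that we can assemble from the literature has two stages. The first is Zadik's (2026) proof of the majorizing measure theorem. It combines an area identity for the least squares estimator, the I–MMSE formula, posterior resampling, a rate–distortion integral, and a minimax argument of Liu (2025). The second is Maurer's generic chaining argument. Our proof replaces both stages, and keeps from the first only a discrete, one-sided form of the area identity.

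Khribch and Chérief-Abdellatif (2026) obtain the sub-Gaussian comparison without majorizing measures, with constant $2e$ for centred processes. They too observe the maximizer in Gaussian noise at increasing signal levels. Their development uses Bayes risks, the chain rule and data processing inequality for mutual information, and one half of the I–MMSE formula. In our proof one explicit density does this work. They also report a 2026 note of Zhivotovskiy that reaches the comparison through projection integrals and testing. We know that note only from their description.

A comparison theorem for centred processes does not directly give the chain rule. In the notation of Theorem 4 below, the increments of $y\mapsto\sup_\phi\langle\gamma,\phi(y)\rangle$ are sub-Gaussian at scale $(L+q)\|y-z\|$. Applying such a theorem therefore gives a multiple of $(L+q)G(S)$. Since $q=\sqrt T\,Q$ in the application, this loses the decay in $T$ that is the point of Theorem 1.

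Several ideas below are borrowed.

- Inequality (1) is Maurer's (2014) treatment of the increments, written for moment generating functions. The reduction in Section 3.3 is from that paper and MPR.
- Step 1 discretizes the area identity of Zadik (2026, Proposition 2.3) and Pathak and Zhivotovskiy (2026, Theorem 2.2). Similar telescoping appears in van Handel (2018).
- Paying a relative entropy for each link of a chain is an idea of Audibert and Bousquet (2007) and Asadi, Abbe and Verdú (2018). Zhou, Tian and Liu (2022) use it with random chains. Step 2 pays it by a discrete Cameron–Martin–Girsanov translation.

We have not found elsewhere the use of a projected random walk as the reference law. This choice makes the relative entropy an explicit sum of the errors already bounded in Step 1.

## 3. Proofs of the Main Theorems

### 3.1 Tools

We use three textbook inequalities.

**Gaussian concentration** (Boucheron, Lugosi and Massart, 2013, Theorem 5.5). If $F:\mathbb R^m\to\mathbb R$ is $b$-Lipschitz and $\lambda>0$, then $\ln\mathbb Ee^{\lambda F(\gamma)}\le\lambda\mathbb EF(\gamma)+\lambda^2b^2/2$.

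**Bounded differences** (ibid., Theorem 6.2). Let $V$ be a function of $m$ independent variables that changes by at most $c$ when any one of them is changed. Then $V\le\mathbb EV+c\sqrt{m\ln(1/\delta)/2}$ with probability at least $1-\delta$.

**Contraction.** For a single $b$-Lipschitz map $\phi:S\to\mathbb R^m$ we have $G(\phi(S))\le b\,G(S)$. This is the Sudakov–Fernique inequality (Vershynin, 2018, Theorem 7.2.11) for the processes $\langle\gamma,\phi(y)\rangle$ and $b\langle\gamma,y\rangle$.

The last two serve only to pass from risks to Gaussian averages. We use the following form of this standard step (cf. Bartlett and Mendelson, 2002).

**Lemma 3.** *Let $Z_1,\dots,Z_m$ be independent, and let $\ell_{a,i}$ be $[0,1]$-valued functions indexed by a parameter $a$ and by $i\le m$. Put*
$$\hat M(a)=\frac1m\sum_i\ell_{a,i}(Z_i),\qquad M(a)=\mathbb E\hat M(a),$$
*and let $\Lambda\subseteq\mathbb R^m$ be the set of vectors $(\ell_{a,i}(Z_i))_{i\le m}$ as $a$ varies.*

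*(i) We have $\mathbb E\sup_a(M(a)-\hat M(a))\le\sqrt{2\pi}\,\mathbb EG(\Lambda)/m$.*

*(ii) If $\hat a$ minimizes $\hat M$ and $a^*$ is fixed, then with probability at least $1-\delta$,*
$$M(\hat a)-M(a^*)\le\frac{\sqrt{2\pi}\,G(\Lambda)}m+\sqrt{\frac{8\ln(1/\delta)}m}.$$

*Proof.* Let $U=\sup_a(M(a)-\hat M(a))$ and $\mathcal R=\mathbb E_\epsilon\sup_{v\in\Lambda}\langle\epsilon,v\rangle$, where the $\epsilon_i$ are independent uniform signs. Symmetrization with an independent copy of the sample gives $\mathbb EU\le2\mathbb E\mathcal R/m$. Writing $\gamma_i=\epsilon_i|\gamma_i|$ and using Jensen's inequality gives $2\mathcal R\le\sqrt{2\pi}\,G(\Lambda)$. This proves (i).

The variable $V=U+\hat M(a^*)-M(a^*)-2\mathcal R/m$ has nonpositive mean, and it changes by at most $4/m$ when one $Z_i$ is changed. Since $M(\hat a)-M(a^*)\le V+2\mathcal R/m$, the bounded differences inequality gives (ii). ∎

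### 3.2 Proof of the Chain Rule

**Theorem 4.** *Let $S\subseteq\mathbb R^N$ be bounded, let $y_0\in S$, and put $R=\sup_{y\in S}\|y-y_0\|$. For a nonempty class $\Phi$ of $L$-Lipschitz maps $S\to\mathbb R^m$, define*
$$\Delta(y,z)=\sup_{\phi\in\Phi}\langle\gamma,\phi(y)-\phi(z)\rangle.$$
*If $q\ge0$ and $\mathbb E\Delta(y,z)\le q\|y-z\|$ for all $y,z\in S$, then*
$$\mathbb E\sup_{y\in S}\Delta(y,y_0)\le28\,L\,G(S)+5\,qR.$$

In particular $G(\Phi(S))\le28LG(S)+5qR+G(\Phi(y_0))$, where $\Phi(S)=\{\phi(y):\phi\in\Phi,\ y\in S\}$. This contains Maurer's chain rule, since $R$ is at most the diameter of $S$.

*Proof.* By scaling, assume $L=1$. By continuity of $\Delta$ in $y$ and monotone convergence, assume that $S$ is finite. As a function of $\gamma$, $\Delta(y,z)$ is $\|y-z\|$-Lipschitz. Gaussian concentration and the inequality $\lambda q\|y-z\|\le(q^2+\lambda^2\|y-z\|^2)/2$ give
$$\mathbb E\exp\big(\lambda\Delta(y,z)-\lambda^2\|y-z\|^2\big)\le e^{q^2/2}\qquad(y,z\in S,\ \lambda>0).\tag{1}$$

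Let $y^*=y^*(\gamma)$ maximize $\Delta(\cdot,y_0)$ on $S$, and let $P(x)$ be the point of $S$ nearest to $x$. In both cases break ties by a fixed order. Fix $\lambda_0>0$ and put $\lambda_k=2^k\lambda_0$. Take standard normal vectors $g_1,g_2,\dots$ in $\mathbb R^N$, independent of each other and of $\gamma$, and define
$$w_0=y_0,\qquad w_k=P\Big(y^*+\frac{g_k}{2\lambda_k}\Big)\quad(k\ge1),\qquad e_k=\lambda_k\,\mathbb E\|w_k-y^*\|^2\quad(k\ge0).$$

*Step 1: the errors are summable.* For a standard normal $g$ independent of $\gamma$, let
$$\psi_k=\mathbb E\max_{w\in S}\big\{\langle g,w\rangle-\lambda_k\|w-y^*\|^2\big\}.$$
Dropping the penalty shows $\psi_k\le G(S)$, and taking $w=y^*$ shows $\psi_k\ge0$. For $k\ge1$ and $g=g_k$, completing the square shows that the maximum is attained at $w_k$. Using the same point as a candidate in $\psi_{k-1}$ gives $\psi_{k-1}\ge\psi_k+e_k/2$. Hence
$$\sum_{k\ge1}e_k\le2G(S).\tag{2}$$

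*Step 2: one link of the chain.* Put $u_j=2\lambda_j(y^*-w_{j-1})$, so that
$$w_j=P\Big(w_{j-1}+\frac{g_j+u_j}{2\lambda_j}\Big).$$
The same recursion without the shifts $u_j$ defines a random walk
$$v_0=y_0,\qquad v_j=P\Big(v_{j-1}+\frac{g_j}{2\lambda_j}\Big),$$
which is independent of $\gamma$. We remove the shifts with the density
$$D_k=\prod_{j=1}^k\exp\big(-\langle g_j,u_j\rangle-\tfrac12\|u_j\|^2\big).$$
For a fixed vector $u$ and measurable $F\ge0$, translation of the Gaussian density gives
$$\mathbb E\big[e^{-\langle g,u\rangle-\|u\|^2/2}F(g+u)\big]=\mathbb EF(g).$$
Since $u_j$ depends only on $\gamma,g_1,\dots,g_{j-1}$, we can apply this to $g_k,g_{k-1},\dots,g_1$ in turn. For every measurable $F\ge0$ we get
$$\mathbb E\big[D_k\,F(\gamma,g_1+u_1,\dots,g_k+u_k)\big]=\mathbb EF(\gamma,g_1,\dots,g_k).$$
In particular,
$$\mathbb E\Big[D_k\,e^{\lambda_k\Delta(w_k,w_{k-1})-\lambda_k^2\|w_k-w_{k-1}\|^2}\Big]=\mathbb E\,e^{\lambda_k\Delta(v_k,v_{k-1})-\lambda_k^2\|v_k-v_{k-1}\|^2}\le e^{q^2/2},$$
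where the inequality is (1), applied conditionally on the walk. Jensen's inequality now gives
$$\lambda_k\,\mathbb E\Delta(w_k,w_{k-1})\le\frac{q^2}2+\lambda_k^2\,\mathbb E\|w_k-w_{k-1}\|^2-\mathbb E\ln D_k.$$
Because $g_j$ is independent of $u_j$,
$$-\mathbb E\ln D_k=\frac12\sum_{j=1}^k\mathbb E\|u_j\|^2=4\sum_{j=1}^k\lambda_je_{j-1}.$$
Also $\|w_k-w_{k-1}\|^2\le2\|w_k-y^*\|^2+2\|w_{k-1}-y^*\|^2$. Dividing by $\lambda_k$, we obtain
$$\mathbb E\Delta(w_k,w_{k-1})\le\frac{q^2}{2\lambda_k}+2e_k+4e_{k-1}+4\sum_{j=1}^k2^{j-k}e_{j-1}.\tag{3}$$

*Step 3: summing the links.* By subadditivity of the supremum,
$$\Delta(y^*,y_0)\le\Delta(y^*,w_J)+\sum_{k=1}^J\Delta(w_k,w_{k-1}).$$
The first term on the right is at most $\|\gamma\|\,\|y^*-w_J\|$. Its mean is therefore at most $\sqrt{me_J/\lambda_J}$, which tends to $0$ by (2). Sum (3) over $k$, using $\sum_{k\ge j}2^{j-k}=2$, then $e_0\le\lambda_0R^2$ and (2):
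$$\mathbb E\Delta(y^*,y_0)\le\frac{q^2}{2\lambda_0}+12e_0+14\sum_{k\ge1}e_k\le\frac{q^2}{2\lambda_0}+12\lambda_0R^2+28\,G(S).$$
The infimum over $\lambda_0>0$ of the first two terms is $\sqrt{24}\,qR\le5qR$. ∎

### 3.3 Proof of the Bound for Multitask Learning

*Proof of Theorem 1.* Fix the data and let $S=\mathcal H(\bar{\mathbf X})$. If $S$ is unbounded, then $G(S)=\infty$ and the claimed inequality is trivial, so suppose it is bounded. Let $\Phi$ consist of the maps
$$(y_{ti})_{t,i}\mapsto(f_t(y_{ti}))_{t,i},\qquad f_1,\dots,f_T\in\mathcal F.$$
These maps are $L$-Lipschitz and vanish at $y_0=0\in S$. Write $y_t=(y_{ti})_i$. The $f_t$ are chosen separately, so the definition of $Q$ and the Cauchy–Schwarz inequality give
$$\mathbb E\Delta(y,z)=\sum_t\mathbb E\sup_{f\in\mathcal F}\sum_i\gamma_{ti}\big(f(y_{ti})-f(z_{ti})\big)\le Q\sum_t\|y_t-z_t\|\le\sqrt T\,Q\,\|y-z\|.$$
The set $\Lambda$ of loss vectors $(\ell(f_t(h(X_{ti})),Y_{ti}))_{t,i}$ is a $1$-Lipschitz image of $\Phi(S)$. By contraction and Theorem 4,
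$$G(\Lambda)\le G(\Phi(S))\le28L\,G(\mathcal H(\bar{\mathbf X}))+5\sqrt T\,Q\sup_{h\in\mathcal H}\|h(\bar{\mathbf X})\|.$$
Now apply Lemma 3(ii) to the $nT$ independent examples, with $a=(h,f_1,\dots,f_T)$ and $a^*$ a minimizer of $M=\mathcal E_{\rm avg}$. ∎

### 3.4 Proof of the Bound for Learning-to-learn

*Proof of Theorem 2.* We may assume $Q'<\infty$. For an $n$-sample $\mathbf Z=(\mathbf X,\mathbf Y)$, put
$$r_h(\mathbf Z)=\min_{f\in\mathcal F}\frac1n\sum_i\ell(f(h(X_i)),Y_i),\qquad M(h)=\mathbb E_{\rho_\eta}r_h.$$
The Lipschitz assumptions and Cauchy–Schwarz give $|r_h(\mathbf Z)-r_{h'}(\mathbf Z)|\le L\|h(\mathbf X)-h'(\mathbf X)\|/\sqrt n$. So $\{(r_h(\mathbf Z_t))_t:h\in\mathcal H\}$ is an $(L/\sqrt n)$-Lipschitz image of $\mathcal H(\bar{\mathbf X})$.

The map $\hat h$ minimizes $\sum_tr_h(\mathbf Z_t)$. If $h^*$ attains $\mathcal E_\eta^*$, then $M(h^*)\le\mathcal E_\eta^*$, because for each task the expected minimum is at most the minimum of the expectations. Lemma 3(ii), applied to $\mathbf Z_1,\dots,\mathbf Z_T$, and contraction give, with probability at least $1-\delta$,
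$$M(\hat h)-\mathcal E_\eta^*\le\frac{\sqrt{2\pi}L\,G(\mathcal H(\bar{\mathbf X}))}{T\sqrt n}+\sqrt{\frac{8\ln(1/\delta)}T}.\tag{4}$$

Next let
$$B_h(\mathbf Z)=\frac{\sqrt{2\pi}}n\,G\big(\{(\ell(f(h(X_i)),Y_i))_i:f\in\mathcal F\}\big).$$
For every $h$,
$$\mathcal E_\eta(h)-M(h)\le\mathbb E_{\rho_\eta}B_h,\qquad B_h(\mathbf Z)\le\frac{\sqrt{2\pi}\,Q'\|h(\mathbf X)\|}n.\tag{5}$$
The first inequality is Lemma 3(i), applied within each task. The second follows from contraction and the definition of $Q'$, and extends to $h(\mathbf X)=0$ by continuity. Since $\mathbb E_{\rho_\eta}\|h(\mathbf X)\|\le(n\,\mathbb E_{\mu_\eta}\|h(X)\|^2)^{1/2}$, (4) and (5) prove (i).

For (ii), note that $B=\sup_hB_h$ takes values in $[0,1]$, because $G([0,1]^n)=n/\sqrt{2\pi}$. By bounded differences, with probability at least $1-\delta/2$,
$$\mathbb E_{\rho_\eta}B\le\frac1T\sum_tB(\mathbf Z_t)+\sqrt{\frac{\ln(2/\delta)}{2T}}.$$
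Combine this with (5) and with (4) at level $\delta/2$, and use $\sqrt8+1/\sqrt2<4$. ∎

## 4. Conclusion

The MTL bound of MPR does not need the theory of majorizing measures. One sequence of squared errors controls both the lengths of the links in a chain and the cost of making those links independent of the process, and its sum is at most twice the Gaussian average. We end with two observations.

- *Other processes.* Let $S$ be finite and suppose $\mathbb Ee^{\lambda(\xi_y-\xi_z)}\le e^{\lambda^2\|y-z\|^2/2}$ for all $y,z\in S$ and $\lambda>0$. Then $\Delta(y,z)=\sqrt2(\xi_y-\xi_z)$ satisfies (1) with $q=0$, and the three steps apply with $\xi$ in place of $\gamma$. The remainder in Step 3 vanishes because $\Pr(w_J\ne y^*)\to0$. This gives Talagrand's comparison $\mathbb E\max_y(\xi_y-\xi_{y_0})\le20\,G(S)$.
- *Constants.* We chose the parameters to keep the arithmetic short. In the centred case the constant $2e$ of Khribch and Chérief-Abdellatif is better than our $20$, and we do not know the best constants in Theorem 4.
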